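\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\DQC}{\mathrm{DQC}}
\newcommand{\QDQC}{\mathrm{QDQC}}
\newcommand{\QT}{\mathrm{QDQC}_{\mathrm{tot}}}
\newcommand{\Had}{\mathrm{Had}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{PSPACE/poly}}
\DeclareMathOperator{\tr}{tr}

\title{Debate with a quantum judge: two queries and the optimal length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In AI safety via debate, two provers argue about a value $f(x)$, and a judge decides between them by querying the input and the transcript. Brown-Cohen et al.\ showed that a classical judge, deterministic or randomised, needs $\log n-O(1)$ queries whenever $f$ depends on all $n$ input bits. We determine what happens when the queries are quantum and the transcript stays classical.

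Allow error $1/3$ on transcripts in which one prover is honest. Then two queries suffice for every Boolean function, and one does not if the function depends on more than $36$ variables. Two-query debates of polynomial length decide exactly $\PP$. Our main result is the trade-off between queries and length, up to absolute constants. For all $2\le q\le n$, every function has a $q$-query debate whose input and transcript together have $O(q\,2^{n/(q+1)})$ bits, and almost every function needs $\Omega(q\,2^{n/(q+1)})$. If instead the judge must have bounded error on every transcript, then a function of deterministic debate query complexity $\ell\ge2$ needs $\Theta(\ell/\log \ell)$ quantum queries.
\end{abstract}

\section{Introduction}

Debate \cite{ICA,BC,BIP} lets a weak judge supervise two strong provers by setting them against each other. Brown-Cohen, Irving, Marshall, Newman, Piliouras and Szegedy \cite{source} measure the judge's effort by the \emph{debate query complexity} $\DQC(f)$. This is the number of bits of the input and transcript that a deterministic verifier has to read. They prove that $O(\log n)$ queries capture exactly $\PP$.

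They also prove two limits on randomised verifiers. Such a verifier needs $\log n-3$ queries if $f$ depends on all its variables. Moreover, if it makes $q$ queries to an input and transcript of $N$ bits in total, then $\DQC(f)<q+\log N+10$. The second limit forces $N=\Omega(2^{n-q}/n)$ for almost all $f$.

We ask whether these limits belong to debate itself or only to classical reading. We keep the provers, the classical transcript and the error requirement of \cite{source}, and let the verifier query in superposition. The first limit then disappears. Every function has a debate with two queries and error $1/18$, and a debate with three queries and no error, both of length $O(2^{\DQC(f)})$. One query handles only functions of boundedly many variables.

Since the number of queries no longer separates easy functions from hard ones, the remaining cost is length. Our main result determines it, in the worst case, for every number of queries from $2$ to $n$.

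\begin{theorem*}
Let $2\le q\le n$. Every $f:\bits^n\to\bits$ has a debate with $q$ quantum queries and error $1/3$ in which the input and transcript together have
\[
O\big(q\,2^{n/(q+1)}\big)
\]
bits. Almost every $f$ requires $\Omega(q\,2^{n/(q+1)})$ bits. Both constants are absolute.
\end{theorem*}

For two queries the answer is $\Theta(2^{n/3})$. The exponent is smaller than one might guess. A quantum query can decode $\log N$ bits from a block of length $N$, which suggests that $q$ queries reach a truth table with about $N^q$ entries. Our last query does two jobs: it selects a row of the table and compares it with the row that a prover claims. This gains another factor of $N$. The lower bound is by counting, and rests on a short classical description of an arbitrary quantum verifier. That description also shows that polynomial length and any constant number $q\ge2$ of queries give exactly $\PP$.

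These verifiers use the fact that one prover is honest, as the randomised verifiers of \cite{source} may. We also consider \emph{total} verifiers, which must compute a Boolean verdict with bounded error on every string. For them we show that the cost is $\Theta(\DQC(f)/\log\DQC(f))$ for every $f$ with $\DQC(f)\ge2$.

Probabilistically checkable debates \cite{CFLS,Drucker} also use constantly many queries, but their verifier sees the whole input for free. The same holds in work on quantum queries to a single classical proof \cite{BLW}. Quantum verifiers for competing provers have been studied under time and space bounds \cite{GW,YSD}. The closest work in technique is that of Ambainis and de Wolf \cite{AdW}. They show that the least quantum query complexity of a total function depending on $n$ variables is $\Theta(\log n/\log\log n)$, and our upper bound for total verifiers uses their addressing scheme. Other borrowed tools are credited where they appear.

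\textbf{Organisation.} Section~\ref{sec:def} sets up the model. Section~\ref{sec:upper} gives the protocols. Section~\ref{sec:lower} proves the length lower bound and the characterisation of $\PP$. It also shows that the randomised bound $q+\log N+10$ is attained up to an additive constant. Section~\ref{sec:total} treats total verifiers, and Section~\ref{sec:conc} lists open problems.

\section{Definitions}\label{sec:def}

Logarithms are in base $2$. Fix $f:\bits^n\to\bits$. Prover~0 (Alice) and Prover~1 (Bob) see the input $x$ and alternately write bits in public, $k$ bits each. Let $w\in\bits^N$ be the input followed by the transcript. We call $k$ the \emph{length} of the debate and $N=n+2k$ its \emph{size}. A prover sends a longer message over several rounds, with the opponent's bits ignored.

A function $V:\bits^N\to\bits$ is a \emph{verdict for $f$} if, for every $x$, Prover~$f(x)$ has a strategy forcing $V(w)=f(x)$. That prover is called \emph{honest}. Given $n$, a verdict determines $f$. The quantity $\DQC(f)$ is the least decision tree depth of a verdict for $f$, over all $k$.

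A quantum query is the map $|j\rangle|s\rangle\mapsto(-1)^{w_j}|j\rangle|s\rangle$, where $0\le j\le N$, $w_0=0$, and $s$ is workspace. This is equivalent, query for query, to the usual bit oracle. Operations that do not depend on $w$ are free.

\begin{definition}[Quantum verifier]\label{def:q}
A \emph{$q$-query quantum debate for $f$ with error $\varepsilon<1/2$} is given by a $q$-query quantum algorithm whose acceptance probability $p(w)$ has the following property. If $f(x)=1$ then Bob can force $p(w)\ge1-\varepsilon$, and if $f(x)=0$ then Alice can force $p(w)\le\varepsilon$. The verifier is \emph{total} if also $p(w)\notin(\varepsilon,1-\varepsilon)$ for all $w\in\bits^N$.

We write $\QDQC(f)$ for the least possible $q$ at error $1/3$, and $\QT(f)$ for the least possible $q$ at error $1/3$ with a total verifier. Neither restricts $k$.
\end{definition}

\noindent\textbf{Note:} With a randomised decision tree in place of the quantum algorithm, the first part is Definition~12 of \cite{source}, with $V(w)=1$ exactly when $p(w)\ge1/2$.

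\subsection{Some basic tools}

Circuits have fan-in two AND gates, with free negations and constants. ``Almost all'' means all but a $2^{-2^{n-1}}$ fraction of the functions on $n$ bits. We use three results of \cite{source}.
\begin{itemize}
\item[(D1)] If $\DQC(f)=\ell$, then $f$ has a verdict of depth $\ell$ with $k\le2^\ell$ (Lemma~3 there). This verdict has a circuit of size $O(2^\ell)$.
\item[(D2)] If a verdict for $f$ has a circuit of size $m\ge1$, then $\DQC(f)\le\log m+O(1)$ (Lemma~8 there).
\item[(D3)] A language is in $\PP$ if and only if it has $\DQC=O(\log n)$ (Theorem~9 there).
\end{itemize}
By (D1), for $\ell\le n$ at most $(2n+2^{\ell+2})^{2^\ell}=2^{O(n2^\ell)}$ functions have $\DQC\le\ell$. Hence
\begin{equation}\label{eq:count}
\DQC(f)\ge n-\log n-O(1)\quad\text{for almost all }f.
\end{equation}

Let $\chi_S(w)=(-1)^{\sum_{j\in S}w_j}$. The final amplitudes of a $q$-query algorithm are polynomials of degree at most $q$ \cite{BBCMW}. Separating real and imaginary parts, we get real vectors $v_S$ with
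\begin{equation}\label{eq:poly}
p(w)=\Big\|\sum_{|S|\le q}\chi_S(w)\,v_S\Big\|^2,\qquad \sum_S\|v_S\|^2=\E_w\,p(w)\le1 .
\end{equation}

For $y\in\bits^L$, let $\psi(y)\in\R^L$ be the unit vector with entries $(-1)^{y_j}/\sqrt L$. For $a\in\bits^t$, the Hadamard codeword $\Had(a)$ lists $\langle a,j\rangle\bmod2$ for all $j\in\bits^t$. The vectors $\psi(\Had(a))$ form an orthonormal basis. The map $\Had$ has circuits of size $O(2^t)$, because each output after the first is the XOR of an earlier output and a bit of $a$. A \emph{literal} is a bit $w_j$ or its negation, where $j=0$ is allowed.

The next lemma collects three standard uses of a query. Part (a) is due to Bernstein and Vazirani \cite{BV}. Part (c) is the Forrelation test \cite{AA} with a general matrix.

\begin{lemma}[One-query tests]\label{lem:tests}
Each of the following takes one query.
\begin{itemize}
\item[(a)] \emph{Decoding.} Given a block of $2^t$ bits, output a string in $\bits^t$, which is $a$ with certainty if the block is $\Had(a)$.
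\item[(b)] \emph{Equality test.} Given three literals, accept with probability $1$ if they are all equal and with probability $1/9$ otherwise.
\item[(c)] \emph{Correlation test.} Let $A$ be a known real $M\times2^t$ matrix of operator norm at most $1$. Given disjoint blocks holding $\Had(a)$ and $z\in\bits^M$, accept with probability $\frac12(1+\langle\psi(z),Ae_a\rangle)$.
\end{itemize}
\end{lemma}

\begin{proof}
One query prepares $\psi(y)$ for any list $y$ of literals. For (a), measure it in the basis $\{\psi(\Had(a))\}$. For (b), project it onto $\psi(000)$. The amplitude is $\pm1$ if the literals are equal and $\pm1/3$ otherwise.

For (c), one query prepares $(\psi(\Had(a)),\psi(z))/\sqrt2$. A change of basis in the first part gives $(e_a,\psi(z))/\sqrt2$. The matrix
\[
\frac12\begin{pmatrix}I&A^{T}\\A&I\end{pmatrix}
\]
has eigenvalues in $[0,1]$, so it is the accepting operator of a two-outcome measurement. This measurement accepts with the stated probability.
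\end{proof}

Say that a protocol for $f$ has \emph{completeness $c$} if Bob can force $p\ge c$ on $f^{-1}(1)$, and \emph{soundness $s$} if Alice can force $p\le s$ on $f^{-1}(0)$.

\begin{lemma}\label{lem:sym}
Suppose $f$ and $\neg f$ both have $q$-query protocols of length $k$ with completeness $c$ and soundness $s<c$. Then $f$ has a $q$-query debate of length $O(k)$ with error $(1-c+s)/2$.
\end{lemma}

\begin{proof}
Play the protocol for $f$, and then the protocol for $\neg f$ with the provers' roles exchanged. The verifier judges one of the two at random, negating its answer in the second case. The honest prover wins one of them with probability at least $c$ and the other with probability at least $1-s$.
\end{proof}

\section{Quantum Upper Bounds}\label{sec:upper}

Both of our protocols use cross-examination \cite{BC,BIP,source}: Alice writes the gate values of a circuit and Bob names a mistake. We first put this in a form suited to the equality test.

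Call a triple of literals \emph{violated} if its three values are equal. To a gate with claimed value $g$ and input literals $u,v$ we attach the triples
\begin{equation}\label{eq:triples}
(\neg g,u,0),\qquad(\neg g,v,0),\qquad(\neg g,u,v).
\end{equation}
The first is violated when $g=1$ and $u=0$, and the second when $g=1$ and $v=0$. The third is violated when $(g,u,v)$ is $(0,1,1)$ or $(1,0,0)$. Thus $g=u\wedge v$ exactly when none of the three is violated.

\subsection{Two Queries via Cross-Examination}

\begin{theorem}\label{thm:two}
Every $f$ has a two-query quantum debate with error $1/18$ and a three-query quantum debate with error $0$, both of length $O(2^{\DQC(f)})$. If $f$ depends on more than $36$ variables, then $\QDQC(f)=2$.
\end{theorem}

\begin{proof}
Let $\ell=\DQC(f)$ and play the debate given by (D1). Alice then writes the gate values of a circuit of size $O(2^\ell)$ for its verdict. List the triples \eqref{eq:triples} of all gates, together with $(o,1,1)$, where $o$ is the claimed output. If $f(x)=0$, Alice can ensure that no triple is violated. If $f(x)=1$, Bob can force the true output to be $1$, and then some triple is violated whatever Alice writes.

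Bob finishes by writing the Hadamard codeword of the index of a triple, which takes $O(2^\ell)$ bits. The verifier decodes this block and rejects if the result is not an index. Otherwise it runs the equality test on the named triple.

An honest Bob is accepted with certainty. Against an honest Alice, every outcome of the decoding leads to acceptance with probability at most $1/9$, even if Bob's block is not a codeword. The same construction works for $\neg f$, by exchanging the provers in the initial debate and negating its verdict. Lemma~\ref{lem:sym} now gives error $1/18$.

One query finds the XOR of two literals exactly, by measuring their vector $\psi$ in the basis $\psi(00),\psi(01)$. Two such queries decide whether a triple is violated. This gives the errorless protocol.

Finally, suppose that one query suffices with error $1/3$. Let $\omega_i$ be the squared norm of the part of the initial state that queries position $i$, so that $\sum_i\omega_i\le1$. If $f$ depends on $x_i$, take $x\in f^{-1}(0)$ and $x'\in f^{-1}(1)$ differing only at $i$. As in \cite[Theorem~13]{source}, play Alice's strategy for $x$ against Bob's strategy for $x'$. The resulting transcript $T$ has $p(x',T)-p(x,T)\ge1/3$. The two states after the query have inner product $1-2\omega_i$, so their trace distance is at most $2\sqrt{\omega_i}$. Hence $\omega_i\ge1/36$, and there are at most $36$ such $i$.
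\end{proof}

\subsection{Length Upper Bound via the Correlation Test}

For a typical function, Theorem~\ref{thm:two} only bounds the length by $2^{n-o(n)}$. To do better we store the truth table in the verifier's measurements, and let the provers argue about a single row of it.

\begin{theorem}\label{thm:upper}
For every $q\ge2$, every $f:\bits^n\to\bits$ has a $q$-query quantum debate with error $1/3$ and size $O(q\,2^{n/(q+1)})$.
\end{theorem}

The encoded rows will be the columns of the matrix in the correlation test. We need a code that is cheap to cross-examine, and a way to keep the norm of that matrix small.

\begin{lemma}\label{lem:code}
Let $L$ be a power of two and $M=2^{10}L$. There is a map $E:\bits^{2L}\to\bits^M$ with a circuit of size $O(L)$ such that the vectors
\[
c(y,r)=\psi\big(E(y)\oplus\Had(r)\big),\qquad r\in\bits^{\log M},
\]
satisfy $\langle c(y,r),c(y',r')\rangle\le1/6$ for all $y\ne y'$ and all $r,r'$. For each fixed $y$, they form an orthonormal basis of $\R^M$.
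\end{lemma}

\begin{proof}
Ishai, Kushilevitz, Ostrovsky and Sahai \cite{IKOS} construct a pairwise independent family of functions $\bits^M\to\bits^M$ whose members have circuits of size $O(M)$. Let $E$ be a random member, with its input padded by zeros.

For $y\ne y'$ the inner product is an average of $M$ independent uniform signs. By Hoeffding's inequality it exceeds $1/6$ with probability at most $e^{-M/72}$. It depends only on $y$, $y'$ and $r\oplus r'$, and $2^{4L}Me^{-M/72}<1$. So some $E$ works. For fixed $y$, the vectors are the Hadamard basis with some coordinates negated.
\end{proof}

The second lemma is an instance of the barrier method of Batson, Spielman and Srivastava \cite{BSS}. We include the argument.

\begin{lemma}\label{lem:select}
Given $L$ orthonormal bases of $\R^M$ with $M\ge16L$, one can choose a vector from each so that the matrix with these columns has operator norm at most $5/4$.
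\end{lemma}

\begin{proof}
For a symmetric matrix $G\prec uI$, put $\Phi_u(G)=\tr\big((uI-G)^{-1}\big)$. Let $u_j=5/4+5j/M$. We choose $v_1,v_2,\dots$ in turn so that $G_j=\sum_{i\le j}v_iv_i^T$ satisfies
\[
G_j\prec u_jI\qquad\text{and}\qquad\Phi_{u_j}(G_j)\le4M/5 .
\]
This holds for $j=0$. Given $G_j$, put $P=(u_{j+1}I-G_j)^{-1}$ and $\Delta=\Phi_{u_j}(G_j)-\tr P$. Comparing the two traces eigenvalue by eigenvalue gives $\Delta\ge(5/M)\tr P^2>0$. For $v$ uniform in the next basis we have $\E\,vv^T=I/M$, and so
\[
\E\left[\frac{v^TP^2v}{\Delta}+v^TPv\right]\le\frac15+\frac45=1 .
\]
Choose $v_{j+1}=v$ for which the bracket is at most $1$. Then $v^TPv<1$, which gives $G_{j+1}\prec u_{j+1}I$. By the Sherman--Morrison formula,
\[
\Phi_{u_{j+1}}(G_{j+1})=\tr P+\frac{v^TP^2v}{1-v^TPv}\le\tr P+\Delta=\Phi_{u_j}(G_j).
\]
At the end, the squared norm of the matrix is $\|G_L\|<u_L\le25/16$.
\end{proof}

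\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t=\lceil n/(q+1)\rceil$ and $L=2^t$. Pad the input with zeros, which $f$ ignores, and split it into $t$-bit strings as $x=(a_1,\dots,a_q,b)$. For $a=(a_1,\dots,a_q)$, let $F_a\in\bits^L$ be the row of the truth table given by $F_a(b)=f(a,b)$. Take $E$ from Lemma~\ref{lem:code}. A pair $(a_1,R)$ with $R\in\bits^L$ has at most $2L$ bits, and we pad it to an input of $E$.

For each prefix $(a_1,\dots,a_{q-1})$, apply Lemma~\ref{lem:select} to the $L$ bases $\{c((a_1,F_a),r)\}_r$ indexed by $a_q$. This gives strings $r_a$ such that the matrix $A_{a_1,\dots,a_{q-1}}$ defined by
\[
A_{a_1,\dots,a_{q-1}}\,e_{a_q}=\tfrac45\,c\big((a_1,F_a),r_a\big)
\]
has norm at most $1$. These matrices depend only on $f$.

\emph{The debate} has three messages.
\begin{enumerate}
\item Bob writes $R\in\bits^L$ and $r\in\bits^{\log M}$. Let $R^+$ be $R$ with entry $b$ set to $1$.
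\item Alice writes all gate values of a circuit that maps $(x,R,r)$ to
\[
\Had(a_2),\ \dots,\ \Had(a_q),\qquad z=E(a_1,R^+)\oplus\Had(r).
\]
Each output bit has its own gate, so these strings occupy disjoint blocks. Computing $R^+$ takes $O(L)$ gates, and the whole circuit has size $O(qL)$.
\item Bob writes $\Had(\pi)$, where $\pi$ names either one of the triples \eqref{eq:triples} of this circuit or a string $a_1'\in\bits^t$. There are $O(qL)$ options, so this takes $O(qL)$ bits.
\end{enumerate}

\emph{The verifier} decodes the last block, and rejects if the result names nothing. If it names a triple, the verifier runs the equality test. If it names $a_1'$, the verifier decodes $a_2,\dots,a_{q-1}$ from Alice's blocks, using $q-2$ queries. It then runs the correlation test with the matrix $A_{a_1',a_2,\dots,a_{q-1}}$ on her blocks for $\Had(a_q)$ and $z$. It makes at most $q$ queries in all.

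\emph{Completeness.} Let $f(x)=1$. Bob writes $R=F_a$ and $r=r_a$, so that $R^+=F_a$. If Alice writes a wrong gate value, he names a violated triple and is accepted with certainty. Otherwise he names $a_1$. Then $\psi(z)=c((a_1,F_a),r_a)$, and the verifier accepts with probability $\frac12(1+\frac45)=\frac9{10}$.

\emph{Soundness.} Let $f(x)=0$. Alice writes the true gate values. Condition on the outcome of the first query. If it is a triple, the verifier accepts with probability $1/9$. If it is $a_1'$, put $a'=(a_1',a_2,\dots,a_q)$. We have
\[
(a_1,R^+)\ne(a_1',F_{a'}),
\]
because $a_1'=a_1$ implies $F_{a'}(b)=0\ne R^+(b)$. By Lemma~\ref{lem:code}, the verifier accepts with probability at most $\frac12(1+\frac45\cdot\frac16)=\frac{17}{30}$.

The construction applies equally to $\neg f$. Since $\frac9{10}-\frac{17}{30}=\frac13$, Lemma~\ref{lem:sym} gives error $1/3$. The size is $n+O(qL)$, where $n\le(q+1)L$ and $L\le2\cdot2^{n/(q+1)}$.
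\end{proof}

\section{Length Lower Bounds and PSPACE}\label{sec:lower}

Write $B=\binom N{\le q}$ for the number of subsets of $[N]$ with at most $q$ elements. By \eqref{eq:poly}, a quantum verifier is specified by a Gram matrix with $B^2$ entries. To match Theorem~\ref{thm:upper} we reduce this description to $O(NB)$ bits.

\subsection{The Sketching Lemma}

We use a random projection, in the spirit of the inner product protocol of Kremer, Nisan and Ron \cite{KNR}, and fix the randomness as in Newman's theorem \cite{Newman}. Randomised rounding brings the average cost of an entry down to $O(1)$ bits.

\begin{lemma}[Sketching Lemma]\label{lem:sketch}
Fix $\varepsilon<1/2$. For all $N,q\ge1$ there is a family of $2^{O(NB)}$ functions $\bits^N\to\bits$, each with a circuit of size $O(NB)$, with the following property. For every $q$-query quantum algorithm, some member equals $1$ wherever $p(w)\ge1-\varepsilon$ and equals $0$ wherever $p(w)\le\varepsilon$. The constants depend only on $\varepsilon$.
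\end{lemma}

\begin{proof}
Let $\varphi(s)=\E\min(\sqrt s\,|Z|,1)$ for a standard normal variable $Z$. This function is strictly increasing. Put
\[
\gamma=\varphi(1-\varepsilon)-\varphi(\varepsilon),\quad
\tau=\varphi(\varepsilon)+\gamma/2,\quad
D=\lceil2\sqrt B/\gamma\rceil,\quad
m=\lceil8(N+2)/\gamma^2\rceil,
\]
and let $W=\lceil2mD\sqrt B\rceil=O(NB)$. The family has a member $V_h$ for each integer $m\times B$ matrix $h$ with $\sum_{j,S}|h_{j,S}|\le W$. It is defined by
\[
V_h(w)=1\iff\frac1m\sum_{j=1}^mX_j(w)\ge\tau,\qquad
X_j(w)=\min\Big(\frac1D\Big|\sum_Sh_{j,S}\chi_S(w)\Big|,\,1\Big).
\]

\emph{Number and size.} There are at most $2^{mB}\binom{W+mB}{mB}=2^{O(NB)}$ such matrices. All the $\chi_S$ can be computed with $O(B)$ gates, each from a smaller one. Row $j$ is a sum of $\sum_S|h_{j,S}|$ signs, and counting has circuits of linear size. Taking absolute values, truncating at $D$ and adding the rows costs a further $O(\log(NB))$ gates per row. Since $B>N$, the total is $O(NB)$.

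\emph{Existence.} Take the vectors $v_S$ from \eqref{eq:poly}, and draw the rows of $h$ independently as follows. For row $j$, choose a standard Gaussian vector $g$. Obtain $h_{j,S}$ by rounding $D\langle g,v_S\rangle$ to a neighbouring integer, without bias and independently for each $S$. For fixed $w$,
\[
\frac1D\sum_Sh_{j,S}\chi_S(w)=\Big\langle g,\sum_S\chi_S(w)v_S\Big\rangle+e,\qquad
\E\,e^2\le\frac B{4D^2}\le\frac{\gamma^2}{16}.
\]
The inner product is a centred normal variable of variance $p(w)$. The map $s\mapsto\min(|s|,1)$ is $1$-Lipschitz, so $|\E X_j(w)-\varphi(p(w))|\le\gamma/4$.

By Hoeffding's inequality, the average of the $X_j(w)$ differs from its mean by at least $\gamma/4$ with probability at most $2e^{-m\gamma^2/8}\le2e^{-N-2}$. So with probability greater than $1/2$, this average is at distance less than $\gamma/2$ from $\varphi(p(w))$ for all $2^N$ strings $w$. In that event $V_h$ takes the required values.

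Unbiased rounding to a neighbouring integer preserves the expected absolute value, so $\E|h_{j,S}|\le D\|v_S\|$. By \eqref{eq:poly} and Cauchy--Schwarz, $\E\sum_{j,S}|h_{j,S}|\le mD\sqrt B\le W/2$. By Markov's inequality this sum is at most $W$ with probability at least $1/2$. Hence some $h$ meets both conditions.
\end{proof}

\begin{theorem}\label{thm:lower}
Fix $\varepsilon<1/2$. The following hold with constants depending only on $\varepsilon$.
\begin{itemize}
\item[(a)] If $f$ has a quantum debate of size $N$ with $q\ge1$ queries and error $\varepsilon$, then
\[
\DQC(f)\le\log\binom N{\le q}+\log N+O(1).
\]
\item[(b)] For $1\le q\le n$ and almost all $f:\bits^n\to\bits$, every $q$-query quantum debate for $f$ with error $\varepsilon$ has size $\Omega(q\,2^{n/(q+1)})$.
\end{itemize}
\end{theorem}

\begin{proof}
The function given by Lemma~\ref{lem:sketch} is a verdict for $f$, with the same honest strategies. Part (a) now follows from (D2).

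For (b), let $N_0=c\,q\,2^{n/(q+1)}$ for a small constant $c\le1/(2e)$. If $N_0<n$ there is nothing to prove. Otherwise, pad every debate of size at most $N_0$ to the largest size $N\le N_0$ of the form $n+2k$. A verdict determines its function, so at most $2^{CNB}$ functions have such a debate, where $C$ is the constant from Lemma~\ref{lem:sketch}. Since $q\le N$, we have $B\le(eN/q)^q$, and so
\[
CNB\le CN_0(eN_0/q)^q=Cc\cdot q(ec)^q\cdot2^n\le Cc\,2^{n-1}.
\]
Taking also $c\le1/C$ leaves at most $2^{2^{n-1}}$ functions.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(b) together prove the theorem in the introduction.

\subsection{Characterising PSPACE/poly}

\begin{corollary}\label{cor:pspace}
For a language, membership in $\PP$ is equivalent to each of the following.
\begin{itemize}
\item[(i)] It has quantum debates of polynomial length with two queries and error $1/18$.
\item[(ii)] It has quantum debates of polynomial length with three queries and no error.
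\item[(iii)] It has quantum debates of polynomial length with $O(1)$ queries and error $1/3$.
\end{itemize}
For every $q(n)\to\infty$, some language outside $\PP$ has quantum debates of polynomial length with $q(n)$ queries and error $1/3$.
\end{corollary}

\begin{proof}
By (D3) and Theorem~\ref{thm:two}, membership implies (i) and (ii), and each of these implies (iii). Under (iii), Theorem~\ref{thm:lower}(a) gives $\DQC=O(\log n)$, so (D3) applies.

For the last claim we may assume $2\le q\le n/\log n$ for large $n$. By \eqref{eq:count}, some function of the first $\lfloor q\log n\rfloor$ bits has $\DQC=\omega(\log n)$. The remaining variables cannot lower $\DQC$, since they can be fixed to $0$. Theorem~\ref{thm:upper} gives this function a debate of length $O(qn)$.
\end{proof}

\subsection{Comparison with Randomised Verifiers}

Theorem~14 of \cite{source} states that a randomised debate of size $N$ with $q$ queries gives $\DQC(f)<q+\log N+10$. Theorem~\ref{thm:lower}(a) has the same form, with $\binom N{\le q}$ in place of $2^q$. A classical version of our protocol shows that their bound is attained up to an additive constant.

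\begin{proposition}\label{prop:classical}
Let $1\le t\le q\le2^t$ and $n=q+t+\lfloor\log t\rfloor$. Every $f:\bits^n\to\bits$ has a debate of size $O(2^t)$ whose randomised verifier makes $q+O(1)$ queries and has error $1/3$. Almost all such $f$ have
\[
\DQC(f)\ge q+t-\log(q/t)-O(1),
\]
which is $q+t-O(1)$ when $q=O(t)$.
\end{proposition}

\begin{proof}
The lower bound follows from \eqref{eq:count}, as $n\le3q$. For the protocol, write $x=(a,s,b)$ with $q$, $\lfloor\log t\rfloor$ and $t$ bits, and view $s$ as an element of $[t]$. Let $F_{a,s}(b)=f(a,s,b)$. Take $E$ from Lemma~\ref{lem:code} with $L=2^t$, padding its inputs with zeros. Distinct codewords agree in at most a $7/12$ fraction of positions. For $j\in[M]$, let $\sigma(a,j)\in\bits^t$ have $s$th coordinate $E(F_{a,s})_j$ for every possible $s$, and zeros elsewhere.

Bob writes $R\in\bits^L$, and $R^+$ is defined as before. Alice writes the gate values of a circuit of size $O(L)$ that outputs $z=E(R^+)$ and $y=\Had(e_s)$. Bob then writes a flag and the index of a triple, in plain binary.

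If the flag is set, the verifier reads the index and the triple, and accepts if the triple is violated. This takes $t+O(1)$ queries. Otherwise it reads $a$ from the input, and accepts if $z_j=y_{\sigma(a,j)}$ for three independent uniform positions $j$.

When Alice's gate values are correct, $y_{\sigma(a,j)}=E(F_{a,s})_j$. So if $f(x)=1$, Bob wins with certainty by writing $R=F_{a,s}$ and challenging any mistake. If $f(x)=0$, then $R^+\ne F_{a,s}$, and an honest Alice loses with probability at most $(7/12)^3<1/3$.
\end{proof}

\section{Lower bound on total verifiers}\label{sec:total}

The verifiers of Section~\ref{sec:upper} may accept with probability near $1/2$ when both provers misbehave. Forbidding this leaves a quantum saving of one logarithmic factor, whatever the function.

\begin{theorem}\label{thm:total}
For every $f$ with $\ell=\DQC(f)\ge2$,
\[
\Omega\Big(\frac\ell{\log\ell}\Big)\le\QT(f)\le(1+o(1))\frac\ell{\log\ell},
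\]
where the $o(1)$ is as $\ell\to\infty$.
\end{theorem}

By \cite{AdW}, the verdict of a total $q$-query verifier depends on $2^{O(q\log q)}$ variables. Combining this with Lemma~\ref{lem:sketch} would give only $\ell=O(q^2\log q)$. To reach $O(q\log q)$, we ask each prover for a certificate and average the acceptance probability over the subcube that the two certificates fix. Only the large Fourier coefficients affect this average.

\begin{proof}
\emph{Lower bound.} Take a total verifier with $q\ge1$ queries, and let $V(w)$ be its more likely answer. Then $V$ is a verdict for $f$, and $|p-V|\le1/3$ everywhere. By \eqref{eq:poly}, $p=\sum_{|S|\le2q}\hat p(S)\chi_S$, and $\sum_S\hat p(S)^2\le1$ by Parseval's identity.

A total function computed with $q$ queries and error $1/3$ has block sensitivity at most $16q^2$ \cite{BBCMW}. Its certificate complexity is at most the square of its block sensitivity \cite{Nisan}. So for every $w$ there is a set $C_w$ of at most $c=256q^4$ positions such that $V$ is constant on the strings that agree with $w$ on $C_w$.

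Put $K=(2c+1)^{2q}$ and $\theta=1/(12K)$. Round each $\hat p(S)$ towards zero to a multiple $\tilde p(S)$ of $\theta$. At most $\theta^{-2}$ coefficients remain nonzero. Let $J$ be the union of their sets $S$, so that $|J|\le2q\theta^{-2}$.

Play the original debate, producing $w$. Alice and Bob then write the indicator vectors of sets $I_0,I_1\subseteq J$. A set with more than $c$ elements is treated as empty. The new verdict is $1$ exactly when
\begin{equation}\label{eq:avg}
\sum_{S\subseteq I_0\cup I_1}\tilde p(S)\chi_S(w)>\frac12 .
\end{equation}

The honest prover forces $V(w)=f(x)$ and writes $C_w\cap J$. Let $I$ be the union of $C_w$ and the opponent's set, so that $|I|\le2c$. The sum $\sum_{S\subseteq I}\hat p(S)\chi_S(w)$ is the average of $p$ over the strings that agree with $w$ on $I$. All these strings have verdict $V(w)$, so the sum is within $1/3$ of $V(w)$. It has at most $K$ nonzero terms, so replacing $\hat p$ by $\tilde p$ changes it by at most $1/12$. The result is the left side of \eqref{eq:avg}, because $I\cap J=I_0\cup I_1$. As $1/3+1/12<1/2$, the honest prover wins.

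The new verdict reads $3|J|$ bits and adds at most $\theta^{-2}$ integers of magnitude at most $\theta^{-1}$. It therefore has a circuit of size $K^{O(1)}$. By (D2), $\ell=O(\log K)=O(q\log(q+1))$, and so $q=\Omega(\ell/\log\ell)$.

\emph{Upper bound.} Since $\QT(f)\le\ell$, we may assume that $\ell$ is large. Follow the proof of Theorem~\ref{thm:two} up to Bob's last message. The index he must send has $\ell+O(1)$ bits. As in \cite{AdW}, he splits it into $u$ pieces of $t=\lfloor\log\ell-2\log\log\ell\rfloor$ bits and writes the Hadamard codeword of each piece. Here $u=(1+o(1))\ell/\log\ell$. Let $V$ be $1$ exactly when all $u$ blocks are codewords and together name a violated triple. This is a verdict for $f$.

The verifier decodes the blocks with $u$ queries. It then uses Grover search \cite{Grover,BBHT} to look for a position where the blocks differ from the codewords of the decoded pieces, and rejects if it finds one. The search takes $O(\sqrt{u2^t})=O(\ell/\log^{3/2}\ell)$ queries. If it finds none, the verifier accepts exactly when the pieces name a violated triple, which takes three more queries.

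If all blocks are codewords, the answer is $V(w)$ with certainty. If not, a differing position exists whatever was decoded, and the verifier rejects with probability at least $2/3$. So the verifier is total.
\end{proof}

Together with (D3), this gives a characterisation with no restriction on length.

\begin{corollary}
$\PP=\{f:\QT(f)=O(\log n/\log\log n)\}$.
\end{corollary}

\section{Conclusion}\label{sec:conc}

In cross-examination, a classical judge spends nearly all its queries learning where to look. A quantum judge that may rely on one honest prover learns this in a single query. Two queries then suffice for every function, and the worst-case size with $q$ queries and error $1/3$ is $\Theta(q\,2^{n/(q+1)})$ for $2\le q\le n$. A total judge saves only a factor of $\Theta(\log\DQC(f))$.

These results count queries only. Each query uses an address register of about $\log N$ qubits. As in \cite{source}, the verifier is non-uniform and its other work is free. The length lower bound does not exhibit an explicit hard function.

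\subsection*{Open Problems}
\begin{itemize}
\item \textbf{Two queries without error}: Theorem~\ref{thm:two} reaches error $1/18$ with two queries. Can the error be made arbitrarily small, or zero?
\item \textbf{Length at small error}: The lower bound of Theorem~\ref{thm:lower} holds at every constant error below $1/2$, and we match it at error $1/3$. What is the optimal length of errorless debates with $q\ge3$ queries?
\item \textbf{The constant for total verifiers}: Is the leading constant $1$ in Theorem~\ref{thm:total} optimal for every function?
\end{itemize}

\end{document}
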